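# Penalized Likelihood Ratio Tests for Sparse Parameters at Unknown Positions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Cui (2013) asked how penalized likelihood can test a zero parameter against alternatives with at most $d$ of $p$ components nonzero, at unknown positions. We first consider Gaussian linear regression with known variance. The penalized likelihood ratio test, computed at the global maximum with the SCAD, MCP or $L_0$ penalty, detects every such alternative whose noncentrality exceeds a constant multiple of $\min\{d\log(1+\sqrt p/d),\sqrt n\}$. No condition on the design is needed, and this order is optimal in the worst case over designs for all $n$, $p$ and $d$.

For $d=p^{1-\vartheta+o(1)}$ with $1/2<\vartheta\le1$, we also find the exact constant when the sparse eigenvalues of some order $m\gg(d\log p)^2$ are bounded above and below. The boundary is then that of the orthogonal design, and a polynomial-time test attains it. Some condition is necessary: for $2/3<\vartheta<1$ we construct designs that are strictly harder than the orthogonal one. The exact boundary extends to local alternatives in general likelihood models, under uniform versions of the Fan–Peng conditions and $p^5/n\to0$.

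**Key Words:** Detection boundary, Fisher information, Minimax testing, Penalized likelihood ratio, SCAD

**MSC (2020):** 62F03, 62C20, 62J07

## 1 Introduction

Penalized likelihood was developed for selection and estimation (Fan and Li, 2001; Fan and Peng, 2004). Wang and Cui (2013) adapted it to testing by leaving the tested coefficients unpenalized, and obtained a chi-squared limit with the oracle noncentrality. Shi et al. (2019) and Jacobson (2024) carried the method to high-dimensional generalized linear models.

These tests require the positions of the coefficients of interest to be given. An investigator may know only that a few of many correlated markers could matter. In their closing discussion, Wang and Cui ask how penalized likelihood could handle the problem
$$H_0:\beta=0\qquad\text{vs.}\qquad H_1:1\le\|\beta\|_0\le d. \tag{1}$$

Until Section 5 we use the model
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,I_n),\qquad \beta\in\mathbf R^p,\qquad 1\le d\le p. \tag{2}$$
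Its Fisher information is $\Sigma=X^TX$. We measure an alternative by its noncentrality $\gamma=\beta^T\Sigma\beta$. Rescaling the columns $X_j$ changes neither sparsity nor noncentrality, so we take $\|X_j\|=1$. Model (2) includes a sparse normal mean with any known nonsingular covariance, where $\gamma$ is the squared Mahalanobis distance. The minimax risk is
$$\mathcal R(\Sigma,d,g)=\inf_\phi\Big\{E_0\phi+\sup_{\|\beta\|_0\le d,\ \gamma\ge g}E_\beta(1-\phi)\Big\}.$$

The orthogonal case $\Sigma=I_p$ is well understood. The smallest detectable noncentrality has order
$$\psi=\psi(d,p)=d\log(1+\sqrt p/d)$$
(Baraud, 2002; Collier et al., 2017). For $d=p^{1-\vartheta+o(1)}$, the sharp boundary of Ingster (1997) and Donoho and Jin (2004) is $2\rho(\vartheta)d\log p$, where
$$\rho(\vartheta)=\begin{cases}\vartheta-1/2,&1/2<\vartheta\le3/4,\\ (1-\sqrt{1-\vartheta})^2,&3/4<\vartheta\le1.\end{cases}$$

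Extensions to correlated designs have used additional structure. Hall and Jin (2010) assume decaying correlations and randomly placed signals. Arias-Castro et al. (2011) assume weakly correlated columns. Ingster et al. (2010) and Carpentier et al. (2018) use random designs with independent entries. Mukherjee and Sen (2020) study exponents of the risk, and Chhor et al. (2022) treat heteroscedastic sequences.

For an unrestricted design, the best upper bound known to us combines the ordinary likelihood ratio test with a scan over supports. It has order $\min\{d\log(ep/d),\sqrt n,\sqrt p\}$ (Baraud et al., 2003; Verzelen, 2012). The worst-case lower bound has order $\min\{\psi,\sqrt n\}$. Near $d=\sqrt p$ the two can differ by a factor of order $\log p/\log\log p$.

We ask whether the gain over scanning depends on orthogonality, and obtain four answers.

1. In model (2), a suitably tuned penalized likelihood ratio test attains $\min\{\psi,\sqrt n\}$ for **every** design, including singular ones. This determines the worst-case rate (Theorems 1 and 2).
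2. With bounded sparse eigenvalues of order $m\gg(d\log p)^2$, the exact constant is $\rho(\vartheta)$ for all $1/2<\vartheta\le1$. No decay of correlations is needed, and positions, signs and magnitudes are arbitrary (Theorem 3).
3. For $2/3<\vartheta<1$, the orthogonal design is not least favorable at the level of constants (Theorem 4).
4. Under uniform versions of the likelihood conditions of Wang and Cui, with $p^5/n\to0$, the same exact boundary holds for local alternatives in (1) (Theorem 5).

Section 2 recalls the penalized statistic and gives a toy example. Section 3 presents the tests. Section 4 compares boundaries, Section 5 treats general likelihoods, and Section 6 concludes. Proofs are in the Appendix.

## 2 Penalized likelihood and a toy example

### 2.1 The penalized likelihood ratio

For (1), the penalized likelihood ratio statistic is $T_\lambda(Y)$, where
$$T_\lambda(y)=\sup_{b\in\mathbf R^p}\Big\{2\langle y,Xb\rangle-\|Xb\|^2-2\sum_{j=1}^pp_\lambda(|b_j|)\Big\}. \tag{3}$$
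We impose one condition on the penalty.

**(P)** $p_\lambda(0)=0$, and for some constant $A$,
$$\lambda^2-(\lambda-t)_+^2\le2p_\lambda(t)\le A\lambda^2\qquad(t,\lambda\ge0).$$

The $L_0$ penalty $\lambda^21(t>0)/2$ has $A=1$. SCAD and MCP with shape parameter $a$ have $A=a+1$ and $A=a$, respectively.

With tuning that gives consistent selection, $T_\lambda$ vanishes under $H_0$ with probability tending to one, as Wang and Cui observed. We instead take $\lambda^2$ near $2\log(p/d^2)$, which allows the fit to contain about $d^2$ noise variables. For an orthogonal design and the $L_0$ penalty, (3) is $\sum_j(\langle X_j,Y\rangle^2-\lambda^2)_+$. This is a thresholding statistic of the kind studied by Fan (1996) and Zhong et al. (2013).

### 2.2 A toy example

With correlated columns, coordinatewise statistics can miss the signal. Take three columns proportional to $(1,\epsilon t,\epsilon^2t^2)^T$ for $t=-1,0,1$, and let $X\beta=\sqrt\gamma\,(0,1,0)^T$.

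Every score $\langle X_j,Y\rangle$ has mean $O(\epsilon\sqrt\gamma)$. Also $\beta_j=O(\sqrt\gamma/\epsilon)$ and $(\Sigma^{-1})_{jj}\asymp\epsilon^{-4}$, so every Wald statistic has mean $O(\epsilon\sqrt\gamma)$ too. For small $\epsilon$, both sets of statistics display only a small fraction of the noncentrality. An orthogonal sum of such blocks has bounded condition number for fixed $\epsilon$. Thus the difficulty occurs even for well-conditioned designs, and we deal with it by fitting coefficients jointly.

## 3 Penalized likelihood ratio tests at unknown positions

### 3.1 Arbitrary designs

**Theorem 1.** *In model (2), let $X$ be any matrix with unit columns, and assume (P). For every $\lambda\ge0$ and $\|\beta\|_0\le d$,*
$$\big|T_\lambda(Y)-T_\lambda(\varepsilon)-\gamma-2\langle X\beta,\varepsilon\rangle\big|\le Ad\lambda^2, \tag{4}$$
$$\{\operatorname{Var}T_\lambda(\varepsilon)\}^{1/2}\le v_\lambda:=15\sqrt p\,(2+\lambda^2)^{3/4}e^{-\lambda^2/4}. \tag{5}$$
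*In particular, for $\lambda^2=8\log(1+\sqrt p/d)$, the estimator $\hat\gamma=T_\lambda(Y)-E_0T_\lambda$ satisfies*
$$\{E_\beta(\hat\gamma-\gamma)^2\}^{1/2}\le CA\psi+2\sqrt\gamma$$
*with an absolute constant $C$.*

Fix $\alpha\in(0,1)$. For $k=0,1,2,\ldots$, let $c_k$ be the upper $\alpha/\{(k+1)(k+2)\}$ null quantile of $T_{\sqrt k}$. The *PLR test* rejects if $T_{\sqrt k}(Y)>c_k$ for some $k$. It has level at most $\alpha$ and does not use $d$.

**Theorem 2.** *Consider model (2) with unit columns, and assume (P).*

*(i) For every design, the PLR test has power at least $1-\alpha$ whenever*
$$\|\beta\|_0\le d,\qquad\gamma\ge C(\alpha,A)\min\{\psi,\sqrt n\}.$$

*(ii) Fix $\epsilon>0$. If $p/d^2\to\infty$, its power tends to one uniformly over all designs and all $\|\beta\|_0\le d$ with $\gamma\ge(2A+\epsilon)d\log(p/d^2)$.*

*(iii) There is $c(\alpha)>0$ such that, for every $n,p,d$, some design has*
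$$\mathcal R\big(\Sigma,d,c(\alpha)\min\{\psi,\sqrt n\}\big)\ge1-\alpha.$$

Part (iii) is essentially due to Ingster et al. (2010) and Verzelen (2012). We include a short proof.

**Remark 1.** Suppose the model has further nuisance covariates, left unpenalized under both hypotheses. Maximizing over their coefficients replaces $Y$ and $X$ by residuals. After the nonzero residual columns are normalized, Theorem 1 and Theorem 2(i)–(ii) apply to this partial penalized statistic. The noncentrality becomes $\beta^TC_{11.2}\beta$, where $C_{11.2}$ is the Schur complement of the information matrix, as in Theorem 2 of Wang and Cui.

### 3.2 The exact boundary

We now let $p\to\infty$ and assume a sparse Riesz condition.

**(R)** For a fixed $\kappa$ and an integer $m\le p$ with $m/(d\log p)^2\to\infty$, every $m\times m$ principal submatrix of $\Sigma$ has its eigenvalues in $[1/\kappa,\kappa]$.

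Let $d=p^{1-\vartheta+o(1)}$ with $\vartheta>1/2$. Then (R) holds with $m=p$ whenever $\Sigma$ has bounded condition number. It also permits $p\gg n$. For Gaussian rows with any well-conditioned covariance, it holds with probability tending to one if $n/(d^2\log^3p)\to\infty$ (Zhang and Huang, 2008).

Put $\ell=\log p$ and $t=\lceil(\log\ell)^{1/2}\rceil$. Join $j$ and $k$ when $|\Sigma_{jk}|\ge1/t$, and let $N_j$ be the ball of radius $t$ around $j$ in this graph. Let $\Pi_j$ be the projection onto the span of the columns in $N_j$. Charging one penalty for the whole neighborhood gives
$$\sup_{\operatorname{supp}(b)\subset N_j}\{2\langle Y,Xb\rangle-\|Xb\|^2-2\lambda\|Xb\|\}=(\|\Pi_jY\|-\lambda)_+^2.$$
Define
$$U_\lambda^2=\max_{|J|\le m}\sum_{j\in J}(\|\Pi_jY\|-\lambda)_+^2,\qquad \mu_\lambda=\sum_{j=1}^pE_0(\|\Pi_jY\|-\lambda)_+^2.$$

Many weak correlations can also combine to cancel a signal. A second statistic detects the configurations in which this can happen. Let $M_j$ index the $m$ largest absolute entries in row $j$ of $\Sigma$, and set
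$$a_{jk}=\min\Big\{1,\ \ell^{1/4}\sum_{l\in N_k\cap M_j}|\Sigma_{jl}|\Big\},\qquad H_j=\sum_ka_{jk}X_kX_k^T.$$

The *local PLR test* rejects if either of the following occurs:
$$U_\lambda>\sqrt{\mu_\lambda}+\ell^{1/4}\quad\text{for some integer }1\le\lambda\le2\sqrt\ell, \tag{6}$$
$$Y^TH_jY-\operatorname{tr}H_j>2\sqrt{2\ell}\,\|H_j\|_F+4\ell\|H_j\|\quad\text{for some }j. \tag{7}$$

**Theorem 3.** *In model (2), let $d=p^{1-\vartheta+o(1)}$ with $1/2<\vartheta\le1$, and assume (R).*

*(i) The size of the local PLR test tends to zero. If $r>\rho(\vartheta)$, its power tends to one uniformly over $\|\beta\|_0\le d$ and $\gamma\ge2rd\log p$.*

*(ii) If $0<r<\rho(\vartheta)$, then $\mathcal R(\Sigma,d,2rd\log p)\to1$.*

**Remark 2.** Jin et al. (2014) split a support into small graph components to overcome cancellation in variable selection, using random positions to make the components small. Here positions are arbitrary. Lemma 3 shows that any signal which escapes (7) admits an approximate splitting of this kind.

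### 3.3 Tuning and implementation

The PLR test can be calibrated by simulating $\varepsilon$. Its guarantees concern the global maximum in (3), and we do not claim an efficient algorithm for that maximum.

The local PLR test runs in polynomial time. It needs only sorting, small least squares fits, matrix norms and the one-dimensional chi-squared integrals in $\mu_\lambda$. It uses $m$, but not $d$, $r$ or $\kappa$. Its constants are chosen for the asymptotic argument and have not been tuned numerically.

## 4 Comparison of detection boundaries

Theorems 2 and 3 suggest that the orthogonal design might be least favorable, constant included. This is false.

**Theorem 4.** *In model (2), let $d=p^{1-\vartheta+o(1)}$ with $2/3<\vartheta<1$, and fix $\epsilon>0$. There are $r>\rho(\vartheta)$ and a sequence of correlation matrices such that*
$$\lambda_{\min}(\Sigma)\ge1-\epsilon,\qquad\max_{j\ne k}|\Sigma_{jk}|\le\epsilon,\qquad\mathcal R(\Sigma,d,2rd\log p)\to1.$$

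The construction is a block factor model. Signals occur in pairs whose loadings nearly cancel. The remainder contributes to $\gamma$, but is almost independent of either member of the pair.

Table 1 collects the constants. The scan entry comes from the union bound over supports, whose leading term is $2\log\binom pd$.

**Table 1.** Thresholds for $r$ when $\gamma\ge2rd\log p$.

| Test | Designs | Threshold | $\vartheta=0.55$ | $\vartheta=0.75$ | $\vartheta=0.9$ |
|---|---|---|---|---|---|
| Scan with union bound | all | $\vartheta$ (sufficient) | 0.55 | 0.75 | 0.90 |
| PLR with $L_0$ penalty | all | $2\vartheta-1$ (sufficient) | 0.10 | 0.50 | 0.80 |
| Local PLR | (R) | $\rho(\vartheta)$ (exact) | 0.05 | 0.25 | 0.47 |

Since $2\vartheta-1\le2\rho(\vartheta)$, no design requires asymptotically more than twice the noncentrality required by the orthogonal one.

## 5 General likelihood models

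Let $V_1,\ldots,V_n$ be iid with density $f(v,\beta)$, log-likelihood $L_n(\beta)$ and information $I(\beta)$ per observation. Now $\gamma=n\beta^TI(0)\beta$. Fix $\bar r>1$ and consider the local parameter set
$$\mathcal B=\{\beta:\|\beta\|_0\le d,\ \gamma\le2\bar rd\log p\}.$$

**Theorem 5.** *Assume (A)–(C) of the Appendix, which require a well-conditioned information matrix and entrywise moment bounds on three derivatives. Let $p\to\infty$, $p^5/n\to0$, and $d=p^{1-\vartheta+o(1)}$ with $1/2<\vartheta\le1$. Consider testing $\beta=0$ against $\{\beta\in\mathcal B:\gamma\ge2rd\log p\}$. The minimax risk tends to zero if $\rho(\vartheta)<r<\bar r$, and to one if $0<r<\rho(\vartheta)$.*

The upper bound is attained by applying the local PLR test to the standardized score, after adding a vanishing amount of Gaussian noise.

## 6 Conclusion and discussion

In Gaussian regression with known variance, penalized likelihood solves (1) at the optimal worst-case rate without any assumption on the design. For $1/2<\vartheta\le1$ and under (R), the exact boundary does not depend on the information matrix once signals are measured by their noncentrality.

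We have not determined the exact constant for the worst design. It lies in $[\rho(\vartheta),2\vartheta-1]$ and exceeds $\rho(\vartheta)$ when $2/3<\vartheta<1$. We also leave open whether the rate in Theorem 2 can be attained in polynomial time for every design, and how much the growth condition in Theorem 5 can be relaxed.

## Appendix: Proofs of theorems

Theorem 5 uses the likelihood conditions of Fan and Peng (2004), imposed uniformly on a convex open set $\omega\supset\mathcal B$. Write $l=\log f$. The constants do not depend on $n$, on $\beta\in\omega$ or on the indices.

**(A)** The densities have common support, and $l(v,\cdot)$ is three times continuously differentiable on $\omega$. Moreover, $E_\beta\nabla l=0$ and $I(\beta)=E_\beta\nabla l\nabla l^T=-E_\beta\nabla^2l$.

**(B)** The eigenvalues of $I(\beta)$ lie in $[C_1,C_2]\subset(0,\infty)$. Also $E_\beta(\partial_jl)^4\le C$ and $E_\beta(\partial_{jk}l)^2\le C$.

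**(C)** There are envelopes with $\sup_{b\in\omega}|\partial_{ijk}l(v,b)|\le M_{ijk}(v)$ and $E_\beta M_{ijk}^2\le C$.

We use three standard facts about a standard normal vector $\varepsilon$. The first two are in Boucheron et al. (2013), and the third is Lemma 1 of Laurent and Massart (2000).

- For locally Lipschitz $F$, $\operatorname{Var}F(\varepsilon)\le E\|\nabla F(\varepsilon)\|^2$.
- For $K$-Lipschitz $F$, each tail of $F(\varepsilon)-EF(\varepsilon)$ beyond $u$ has probability at most $e^{-u^2/(2K^2)}$.
- For $H\succeq0$, $P\{\varepsilon^TH\varepsilon-\operatorname{tr}H>2\|H\|_F\sqrt u+2\|H\|u\}\le e^{-u}$.

Throughout, $x=X\beta$ and $z=X^Tx$.

**Lemma 1.** *Under (P), $T_\lambda(y)\le\max_S\{\|P_Sy\|^2-\lambda^2|S|\}$, where $P_S$ projects onto the span of the columns in $S$.*

**Proof.** This is the known relation between the hard thresholding and $L_0$ penalties; compare Zhang and Zhang (2012). Replacing $2p_\lambda(t)$ by $\lambda^2-(\lambda-t)_+^2$ can only increase the objective in (3). Since $\|X_j\|=1$, the new objective is affine in $b_j$ on $[0,\lambda]$ and on $[-\lambda,0]$. Move each coordinate in these intervals, in turn, to an endpoint without decreasing the objective. The penalty is then $\lambda^2\|b\|_0$. $\square$

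**Lemma 2.** *Assume (R), and let $\Delta=\max_j|N_j|$.*

*(a) If $j\in J$ and $|J|\le m$, then $\sum_{k\in J}\Sigma_{jk}^2\le\kappa$. For $u>\sqrt{\kappa/m}$, each row has at most $\kappa/u^2$ entries of absolute value at least $u$. Also $|\Sigma_{jk}|\le\sqrt{\kappa/m}$ for $k\notin M_j$.*

*(b) $\Delta=\ell^{o(1)}$, and for large $p$ every $U_\lambda$ is a $\kappa\Delta$-Lipschitz function of $Y$.*

*(c) Uniformly in $j$, $\|H_j\|_F\le\ell^{1/4+o(1)}$, and $\|H_j\|\le2\kappa$ for large $p$.*

**Proof.** The sum in (a) is $(\Sigma_{JJ}^2)_{jj}\le\kappa\Sigma_{jj}$. The other claims in (a) follow by taking $J=M_j$.

By (a), $\Delta\le(\kappa t^2)^t=\ell^{o(1)}$. Condition (R) gives $\Pi_j\preceq\kappa\sum_{k\in N_j}X_kX_k^T$. Each index belongs to at most $\Delta$ neighborhoods, and a union of $m$ neighborhoods splits into at most $\Delta$ sets of size at most $m$. Thus $\|\sum_{j\in J}\Pi_j\|\le\kappa^2\Delta^2$ for $|J|\le m$, which proves (b).

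The vector $a_j=(a_{jk})_k$ has at most $m\Delta$ nonzero entries. By Cauchy–Schwarz and (a), $\|a_j\|\le\sqrt\kappa\,\Delta\ell^{1/4}$. Sort its entries in decreasing order and cut them into blocks of size $m$. This gives
$$\|H_j\|_F\le\kappa\Delta\|a_j\|,\qquad\|H_j\|\le\kappa\big(1+\Delta\|a_j\|/\sqrt m\big),$$
and (c) follows. $\square$

**Lemma 3.** *Assume (R), and fix $K>0$ and $0<r'<r$. There is $c>0$ such that the following holds for large $p$. If $\|\beta\|_0\le d$, $\gamma\ge2rd\ell$ and*
$$\max_j\sum_ka_{jk}z_k^2\le K\ell, \tag{A.1}$$
*then $\gamma\le\kappa Kd\ell$, and $\|\Pi_jx\|^2\ge2r'\ell$ for at least $cd/\Delta$ indices $j$.*

**Proof.** Divide $\beta$, $x$ and $z$ by $\sqrt\ell$, and let $S$ be the support of $\beta$. Since $a_{jj}=1$, we have $z_j^2\le K$ for all $j$. From $z_S=\Sigma_{SS}\beta_S$ we get
$$\|\beta\|\le\kappa\sqrt{Kd},\qquad\|x\|^2\le\kappa Kd.$$
Fix $\eta\in(0,1)$. Put $V=\{k\in S:|z_k|>\eta\}$ and $B=K/\eta^2$, so that
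$$\sum_{k\in V}a_{jk}\le B\quad\text{for every }j. \tag{A.2}$$

*Step 1: correlations near $V$ are summable.* For a fixed integer $s\ge1$, let $G_s$ be the graph joining indices with $|\Sigma_{jk}|\ge1/s$. Let $V_s$ consist of the elements of $S$ within distance $s$ of $V$ in $G_s$. For large $p$, the radius-$s$ ball around $k$ has at most $D_s=(\kappa s^2)^s$ elements and lies in $N_k$. We claim that, uniformly in $j$ and $u>0$,
$$\sum_{l\in V_s}\min\{|\Sigma_{jl}|,u\}\le BD_su+o(1). \tag{A.3}$$
At most $B$ centers $k\in V$ have $a_{jk}=1$, and their balls contribute at most $BD_su$. By (A.2) and the definition of $a_{jk}$, the elements of $M_j$ in the other balls contribute at most $B\ell^{-1/4}$. Elements outside $M_j$ contribute at most $d\sqrt{\kappa/m}=o(1)$.

*Step 2: $\beta$ is nearly supported on some $V_s$.* Let $\mathcal H$ set to zero all coordinates outside $S$ and all coordinates of absolute value at most $2\eta$. Define
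$$b^0=0,\qquad b^{i+1}=b^i+\kappa^{-1}\mathcal H(z-\Sigma b^i).$$
By (R),
$$\|b^{i+1}-\beta\|\le(1-\kappa^{-2})\|b^i-\beta\|+2\eta\sqrt d/\kappa.$$
Hence $\|b^{i_0}-\beta\|\le3\kappa\eta\sqrt d$ for some $i_0$ depending only on $\kappa,K,\eta$.

We show inductively that $\operatorname{supp}(b^i)\subset V_{s_i}$ and $\|b^i\|_\infty\le K_i$, with $s_i$ and $K_i$ independent of $p$ and $\beta$. Taking $u=1$ in (A.3) bounds $\|\Sigma b^i\|_\infty$, which gives $K_{i+1}$. Choose $s_{i+1}>s_i$ with $K_iBD_{s_i}/s_{i+1}\le\eta/2$.

If $j\in S\setminus V_{s_{i+1}}$, then $|z_j|\le\eta$ and $|\Sigma_{jl}|<1/s_{i+1}$ for every $l\in V_{s_i}$. By (A.3), $|(\Sigma b^i)_j|\le\eta$ for large $p$. Coordinate $j$ is therefore not updated, which completes the induction. Write $b=b^{i_0}$ and $s=s_{i_0}$.

*Step 3: $V_s$ has small components.* Choose an integer $s'\ge s$ with $BD_s/s'\le\eta/2$. Consider the components of the subgraph of $G_{s'}$ induced on $V_s$.

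Suppose one contains a connected set of $\lfloor BD_s\rfloor+1$ elements, and choose $j$ in that set. Each of these elements lies in the radius-$s$ ball in $G_s$ of some $k\in V$. Such a $k$ is at bounded distance from $j$ in $G_{s'}$, so $j\in N_k$ and $a_{jk}=1$ for large $p$. By (A.2) there are at most $B$ such centers. They cover at most $BD_s$ elements, a contradiction.

Thus every component $\mathcal C$ has at most $BD_s$ elements. Choosing $j_{\mathcal C}\in\mathcal C$, we have $\mathcal C\subset N_{j_{\mathcal C}}$ for large $p$.

*Step 4: the components carry the noncentrality.* Put $x_{\mathcal C}=\sum_{j\in\mathcal C}b_jX_j$. By (A.3), the absolute correlations between an element of $V_s$ and all other components sum to at most $\eta$. Hence
$$\sum_{\mathcal C}\|x_{\mathcal C}\|^2\le\|Xb\|^2+\eta\|b\|^2.$$
It follows that
$$\begin{aligned}\sum_{\mathcal C}\|\Pi_{j_{\mathcal C}}x\|^2&\ge\sum_{\mathcal C}\{2\langle x,x_{\mathcal C}\rangle-\|x_{\mathcal C}\|^2\}\\&\ge\|x\|^2-\|X(b-\beta)\|^2-\eta\|b\|^2\\&\ge\{2r-C(\kappa,K)\eta\}d.\end{aligned}$$
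Choose $\eta$ so that the last bound is at least $(r+r')d$. There are at most $d$ summands, and each is at most $\kappa\sum_{k\in N_{j_{\mathcal C}}}z_k^2\le\kappa K\Delta$. At least $(r-r')d/(\kappa K\Delta)$ of them must be at least $2r'$. $\square$

The next lemma is the usual truncated second moment argument. Let $P_x=N(x,I)$ and $\Lambda_x=dP_x/dP_0$.

**Lemma 4.** *Suppose a sequence of priors $\pi$ and events $\mathcal E_x$ satisfies*
$$\int P_x(\mathcal E_x)\,d\pi(x)\to1,\qquad\iint e^{\langle x,x'\rangle}P_{x+x'}(\mathcal E_x\cap\mathcal E_{x'})\,d\pi(x)d\pi(x')\le1+o(1).$$
*Then $E_0|\int\Lambda_x\,d\pi-1|\to0$. If the prior probability of the alternative tends to one, so does the minimax risk.*

**Proof.** The two integrals are the first two null moments of $\tilde\Lambda=\int\Lambda_x1_{\mathcal E_x}d\pi$. Thus $\tilde\Lambda\to1$ in $L^2$. The difference $\int\Lambda_xd\pi-\tilde\Lambda$ is nonnegative and has mean $o(1)$. $\square$

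### Proof of Theorem 1

We have
$$\|y\|^2-T_\lambda(y)=\inf_b\Big\{\|y-Xb\|^2+2\sum_jp_\lambda(|b_j|)\Big\}.$$
Replacing $(y,b)$ by $(y+X\beta,b+\beta)$ preserves the residual and changes the penalty term by at most $Ad\lambda^2$. This proves (4).

The function $T_\lambda$ is convex, and $0\le T_\lambda(y)\le\|y\|^2$. Take a maximizing sequence $b_i$ in (3) with nonnegative objective values. Then $\|Xb_i\|^2\le2\langle y,Xb_i\rangle$, so a subsequence of $Xb_i$ converges to some $u$ with $\|u\|^2\le2\langle y,u\rangle$. The vector $2u$ is a subgradient of $T_\lambda$ at $y$. Therefore, for $h>0$ and almost every $y$,
$$T_\lambda((1+h)y)\ge T_\lambda(y)+2h\langle y,u\rangle\ge\frac h4\|\nabla T_\lambda(y)\|^2.$$
The Poincaré inequality gives
$$\operatorname{Var}T_\lambda(\varepsilon)\le\frac4hET_\lambda((1+h)\varepsilon). \tag{A.4}$$

Set $\eta=1/(2+\lambda^2)$, $h=\eta/4$ and $s=(1-\eta)/2$. Then $1-2s(1+h)^2\ge\eta/4$. The variable $\|P_S\varepsilon\|^2$ is chi-squared with at most $|S|$ degrees of freedom. Lemma 1 and Jensen's inequality yield
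$$\begin{aligned}ET_\lambda((1+h)\varepsilon)&\le\frac1s\log\sum_SE\exp\{s(1+h)^2\|P_S\varepsilon\|^2-s\lambda^2|S|\}\\&\le\frac ps\log\big(1+2\eta^{-1/2}e^{-s\lambda^2}\big)\\&\le8p\eta^{-1/2}e^{1/2-\lambda^2/2}.\end{aligned}$$
Since $128\sqrt e<225$, substitution in (A.4) proves (5).

The root mean squared error of $\hat\gamma$ is now at most $Ad\lambda^2+v_\lambda+2\sqrt\gamma$. For $\lambda^2\ge8\log(1+\sqrt p/d)$,
$$(2+\lambda^2)v_\lambda\le C\sqrt p\,e^{-\lambda^2/8}\le\frac{C\sqrt p}{1+\sqrt p/d}\le C\psi. \tag{A.5}$$
This gives the last claim. $\square$

### Proof of Theorem 2

Let $s_k$ be the null standard deviation of $T_{\sqrt k}$. Chebyshev's inequality gives $c_k\le E_0T_{\sqrt k}+(k+2)s_k/\sqrt\alpha$. By (4),
$$P_\beta(T_{\sqrt k}\le c_k)\le\frac{(s_k+2\sqrt\gamma)^2}{\{\gamma-Adk-(k+2)s_k/\sqrt\alpha\}_+^2}. \tag{A.6}$$

(i) For $k=0$ we have $s_0^2\le2\min(n,p)$. This handles the cases $\sqrt n\le\psi$ and $d>\sqrt p$, since in the latter $\psi\ge\sqrt p\log2$. Otherwise take $k=\lceil8\log(1+\sqrt p/d)\rceil$. Then $dk\le10\psi$, and (A.5) and (A.6) apply.

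(ii) Take $k=\lceil\{2+\epsilon/(2A)\}\log(p/d^2)\rceil$. By (5), $(k+2)s_k=o(d)$, so (A.6) tends to zero.

(iii) Replacing $d$ by $\min\{d,\lfloor\sqrt p\rfloor\}$ changes $\psi$ by a bounded factor, so assume $d\le\sqrt p$. Put $g=\epsilon\min\{\psi,\sqrt n\}$ with $\epsilon\le1/8$. Choose one uniform index from each of $d$ disjoint groups of size $\lfloor p/d\rfloor$, and give it coefficient $\sqrt{g/d}$. Let $X$ have iid $N(0,1/n)$ entries.

For independent draws $\beta,\beta'$, write $c=\langle\beta,\beta'\rangle\in[0,g]$. Then
$$E_Xe^{\langle X\beta,X\beta'\rangle}=\{(1-c/n)^2-g^2/n^2\}^{-n/2}\le e^{2c+\epsilon^2},$$
$$Ee^{2c}\le\exp\Big[\frac{2d^2}p\{(1+\sqrt p/d)^{2\epsilon}-1\}\Big]\le e^{4\epsilon}.$$
The chi-squared divergence of the mixture from the null therefore has mean at most $e^{5\epsilon}-1$ over $X$. Also $P(\|X\beta\|^2<\epsilon g)=P(\chi_n^2<\epsilon n)\le\sqrt{e\epsilon}$. Averaging shows that some $X$ has risk at least $1-C\sqrt\epsilon$ at separation $\epsilon g$. Normalize its columns and take $\epsilon$ small. $\square$

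### Proof of Theorem 3

**(i)** Under $H_0$, (7) has probability at most $1/p$. Since $E_0U_\lambda\le\sqrt{\mu_\lambda}$, Lemma 2 bounds the null probability of (6) by $2\sqrt\ell\exp\{-\ell^{1/2}/(2\kappa^2\Delta^2)\}=o(1)$.

Under $\beta$, the statistic in (7) has mean $x^TH_jx=\sum_ka_{jk}z_k^2$. For large $p$, its variance is at most $\ell+8\kappa x^TH_jx$ and its threshold is at most $9\kappa\ell$. If (A.1) fails with $K=18\kappa$, the test rejects with probability $1-O(1/\ell)$. We may thus assume (A.1) and use Lemma 3.

For fixed $q>0$ and $\lambda=\sqrt{2q\ell}+O(1)$, Gaussian concentration and $\Delta=o(\ell)$ give
$$E_0(\|\Pi_jY\|-\lambda)_+^2\le p^{-q+o(1)},\qquad\mu_\lambda\le p^{1-q+o(1)}. \tag{A.7}$$

If $\vartheta=1$, choose $1<q<r'<\min(r,2)$ and $\lambda=\lceil\sqrt{2q\ell}\rceil$. Then $\mu_\lambda\to0$. Lemma 3 provides an index with $\|\Pi_jx\|^2\ge2r'\ell$. Hence $U_\lambda\ge c\sqrt\ell$ with probability tending to one, and (6) occurs.

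Now let $\vartheta<1$. Put $q=\min(4\vartheta-2,1)$ and $\lambda=\lceil\sqrt{2q\ell}\rceil$, and choose $\rho(\vartheta)<r'<\min(r,q)$. The definition of $\rho$ gives
$$1-\vartheta-\big(\sqrt q-\sqrt{\rho(\vartheta)}\big)^2=(1-q)/2. \tag{A.8}$$
Let $F=\sum_j(\|\Pi_jY\|-\lambda)_+^2$. Each summand is convex and even, so its mean under $\beta$ is at least its null mean. For the $p^{1-\vartheta+o(1)}$ or more indices supplied by Lemma 3, the mean is at least
$$P\{N(0,1)\ge\lambda+1-\sqrt{2r'\ell}\}=p^{-(\sqrt q-\sqrt{r'})^2+o(1)}.$$
By (A.7) and (A.8), there is $c>0$ with
$$E_\beta F\ge\mu_\lambda+p^{(1-q)/2+c}.$$

If $F\ne U_\lambda^2$, more than $m$ summands are positive, so $U_{\lambda-1}\ge\sqrt m$. On the other hand,
$$E_\beta U_{\lambda-1}\le\sqrt{\mu_{\lambda-1}}+\kappa\Delta\|x\|=o(\sqrt m),$$
because $1-q<2-2\vartheta$ and $\|x\|^2\le\kappa Kd\ell$. Hence $P_\beta(F\ne U_\lambda^2)\le\exp\{-m/(8\kappa^2\Delta^2)\}$, which is smaller than every power of $1/p$. As $E_\beta F^2\le p^{O(1)}$, we obtain $E_\beta U_\lambda^2=E_\beta F-o(1)$.

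Finally, $\operatorname{Var}_\beta U_\lambda\le\kappa^2\Delta^2$. Together with (A.7), this gives $E_\beta U_\lambda-\sqrt{\mu_\lambda}\ge p^{c/2-o(1)}$. Thus (6) occurs with probability tending to one. All bounds are uniform in $\beta$.

**(ii)** Put $a=1-\vartheta$ and
$$\varphi(u)=2u-(\sqrt u-\sqrt a)_+^2. \tag{A.9}$$
Then $\varphi'\ge1$ and $\varphi(\rho(\vartheta))=1-2a$.

By Lemma 2(a), greedy selection gives a set $J$ of $N\ge p/(\kappa\ell^2)$ columns whose mutual correlations are at most $1/\ell$ in absolute value. The same lemma gives
$$\sigma^2:=\max_{k\in J}\frac1N\sum_{j\in J\setminus\{k\}}\Sigma_{jk}^2\le\frac\kappa{m-1}+\frac\kappa N=o\{(d\ell)^{-2}\}.$$
Choose $r<r'<\rho(\vartheta)$ and put $\mu^2=2r'\ell$. Draw $d$ independent uniform pairs $(j_i,\xi_i)\in J\times\{-1,1\}$. Let $x=\mu\sum_i\xi_iX_{j_i}$ and $S=\{j_1,\ldots,j_d\}$.

Call a draw *good* if its indices are distinct and
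$$\|\Sigma_{SS}-I\|\le\epsilon,\qquad\max_i|z_{j_i}-\mu\xi_i|\le\epsilon,\qquad\frac dN\sum_{k\in J\setminus S}\{\cosh(\mu z_k)-1\}\le\epsilon.$$
If $\epsilon\to0$ slowly enough, a draw is good with probability tending to one. Indeed, repeated indices have probability at most $d^2/N$. Restricted to distinct indices, the first two quantities have second moments at most $d^2\sigma^2$ and $\mu^2d^2\sigma^2$. For the third, omit from $z_k$ any terms with $j_i=k$, and use $\cosh u\le1+u^2$ for $|u|\le2$. Its mean is at most $d\{(1+\mu^4\sigma^2)^d-1\}=o(1)$. Good draws have $\gamma=(1+o(1))d\mu^2\ge2rd\ell$.

Let $\tau^2=2\log(d\ell)$. For good draws set
$$\mathcal E_x=\{\xi_i\langle X_{j_i},Y-x\rangle\le\tau\text{ for all }i\},$$
and for other draws let $\mathcal E_x$ be empty. The first condition of Lemma 4 follows from a union bound.

Suppose two good draws share $h$ signed indices. Under $P_{x+x'}$, the event $\mathcal E_x$ requires $\xi_i\langle X_{j_i},\varepsilon\rangle\le\tau-\mu+\epsilon$ at each of them. The sum of these $h$ variables has variance at most $(1+\epsilon)h$. Hence
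$$P_{x+x'}(\mathcal E_x)\le e^{-hw},\qquad w=\frac{(\mu-\epsilon-\tau)_+^2}{2(1+\epsilon)}.$$
Fix a good $x$, drop the restriction on $x'$, and integrate over the $d$ independent pairs defining $x'$. The second integral in Lemma 4 is at most
$$\Big\{1+\frac\epsilon d+\frac dNe^{\mu(\mu+\epsilon)-w}\Big\}^d\le\exp\{\epsilon+p^{2a-1+\varphi(r')+o(1)}\}\to1.\qquad\square$$

### Proof of Theorem 4

Keep $a$ and $\varphi$ from (A.9), and write $\rho=\rho(\vartheta)$ and $b=1-2a=\varphi(\rho)$. The ratio $\varphi(u)/u$ is constant for $u\le a$ and strictly decreasing afterwards. Since $\vartheta>2/3$ implies $2\rho>a$, we have $\varphi(2\rho)<2b$.

Fix a small $\delta>0$ with $3\delta<2b-\varphi(2\rho)$, and set
$$\nu=1/24,\quad\zeta=\nu^2\delta,\quad r_1=\rho-3\zeta,\quad\mu^2=2r_1\ell,\quad D=\lfloor\delta\ell\rfloor.$$

*The design.* Take $h=\lfloor d/2\rfloor$ groups, each with $B=\lceil p^{a+3\zeta}\rceil$ blocks. Different blocks occupy orthogonal subspaces. A block has two sides, each containing
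$$N=2^D\lfloor p/(2^{D+1}hB)\rfloor=p^{b-3\zeta+o(1)}$$
columns. On each side, assign labels $u_j\in\{-1,1\}^D$ so that all labels occur equally often. Before normalization, the columns of a block are
$$X_j=\big(e_j,\ u_j/(2\mu)\big)\in\mathbf R^{2N}\times\mathbf R^D.$$
Complete the design to $p$ columns with new orthonormal vectors.

The Gram matrix is the identity plus a nonnegative definite matrix whose entries are at most $\delta/(8r_1)$ in absolute value. For small $\delta$, its normalization satisfies both matrix bounds in the theorem.

*The prior.* Independently in each group, choose a uniform block and a uniform column $j$ on its first side. Flip each coordinate of $u_j$ independently with probability $\nu$. Choose a uniform column $k$ with the resulting label on the second side. This group contributes
$$x=\mu(X_j-X_k)=\big(\mu(e_j-e_k),\,v\big),\qquad v=(u_j-u_k)/2.$$
The full signal is $d$-sparse, and
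$$\gamma=2h\mu^2+\operatorname{Bin}(hD,\nu)=2\{\rho+\delta/192+o_P(1)\}d\ell. \tag{A.10}$$

*The second moment.* Let $\tau^2=2\log(d\ell)$. In every chosen block, require the inner products of $Y-x$ with $e_j$, $-e_k$ and $(e_j-e_k)/\sqrt2$ to be at most $\tau$. Under the signal, these requirements all hold with probability at least $1-3he^{-\tau^2/2}\to1$.

The second integral in Lemma 4 factors over groups. It is at most $(1+M/B)^h$, where $M$ is the corresponding integral for two draws in one common block. For such draws,
$$\langle x,x'\rangle=\mu^21(j=j')+\mu^21(k=k')+\langle v,v'\rangle.$$
Coordinatewise calculation gives
$$Ee^{\langle v,v'\rangle}=\{1+\nu^2(\cosh1-1)\}^D\le p^\zeta,$$
$$E(e^{\langle v,v'\rangle}\mid j=j')=\{1+\nu^2(e-1)\}^D\le p^{2\zeta}.$$
By symmetry, the second bound also holds given $k=k'$. Each coincidence has probability $1/N$. Both occur with probability at most $2^D/N^2$, and always $e^{\langle v,v'\rangle}\le e^D$.

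With one coincidence, $e^{\mu^2}$ times the truncation probability is at most
$$e^{\mu^2-(\mu-\tau)_+^2/2}=p^{\varphi(r_1)+o(1)}.$$
With two, the third truncation requirement gives instead
$$e^{2\mu^2-(\sqrt2\mu-\tau)_+^2/2}=p^{\varphi(2r_1)+o(1)}.$$
Since $h/B=p^{-3\zeta+o(1)}$ and $(2e)^D\le p^{2\delta}$,
$$\frac{hM}B\le p^{o(1)}\Big\{p^{-2\zeta}+p^{\varphi(r_1)-b+2\zeta}+p^{\varphi(2r_1)-2b+3\zeta+2\delta}\Big\}.$$
The second exponent is at most $-\zeta$ because $\varphi'\ge1$. The third is negative by the choice of $\delta$. Lemma 4 and (A.10) prove the theorem with $r=\rho+\delta/200$. $\square$

### Proof of Theorem 5

Put $I=I(0)$, $Y_n=(nI)^{-1/2}\nabla L_n(0)$ and $x=(nI)^{1/2}\beta$. For large $p$, every $\beta\in\mathcal B$ satisfies $\|\beta\|^2\le\sqrt p/n$ and $\|\beta\|_1^2\le p/n$.

Integrating the derivative of $\sqrt f$ along the segment from $0$ to $\beta$ gives $\|\sqrt{f(\cdot,\beta)}-\sqrt{f(\cdot,0)}\|_2\le C\|\beta\|$. By Cauchy–Schwarz, (B) and (C), this bounds $|(E_\beta-E_0)\partial_{jk}l(V,0)|$ by $C\|\beta\|$. Another use of (C) gives
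$$\max_{j,k}|I_{jk}(\beta)-I_{jk}|\le C\|\beta\|_1.$$
The matrix square root is Lipschitz in Frobenius norm on matrices with eigenvalues at least $C_1$. Hence $\|I(\beta)^{1/2}-I^{1/2}\|_F\le Cp^{3/2}/\sqrt n$. Taylor expansion at $\beta$ also yields
$$\nabla L_n(0)=\nabla L_n(\beta)+nI\beta+R,\qquad(E_\beta R_j^2)^{1/2}\le C(\sqrt n\|\beta\|_1+n\|\beta\|_1^2)\le Cp.$$

We use the following consequence of Theorem 1 of Bonis (2020). If $\xi_i\in\mathbf R^p$ are iid with mean zero and identity covariance, then $n^{-1/2}\sum_i\xi_i$ can be coupled with a standard normal vector $G$ at root mean square distance at most $Cp^{1/4}(E\|\xi_1\|^4/n)^{1/2}$.

Apply this to $\xi_i=I(\beta)^{-1/2}\nabla l(V_i,\beta)$, for which $E_\beta\|\xi_i\|^4\le Cp^2$. The preceding bounds give, uniformly over $\mathcal B$, a coupling with
$$E_\beta\|Y_n-x-G\|\le Cp^{3/2}/\sqrt n=o(1/p). \tag{A.11}$$

For the upper bound, take an independent standard normal vector $G'$. By (A.11), the law of $(Y_n+G'/\ell)/\sqrt{1+\ell^{-2}}$ is within $o(1)$ in total variation of $N(x/\sqrt{1+\ell^{-2}},I_p)$. The design $I^{1/2}$, with its columns normalized, satisfies (R) with $m=p$. Theorem 3(i) applies.

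For the lower bound, expand at zero under $P_0$. Bounding the derivative arrays in Frobenius norm gives
$$\sup_{\beta\in\mathcal B}\Big|L_n(\beta)-L_n(0)-\langle x,Y_n\rangle+\tfrac12\|x\|^2\Big|=O_P\Big(\frac{p^{3/2}+p^{9/4}}{\sqrt n}\Big)=o_P(1).$$
By (A.11) at $\beta=0$, we may replace $Y_n$ by $G$ in this expansion. Use the prior from Theorem 3(ii), conditioned on good draws. It is supported on the alternative, and its mixture likelihood ratio is
$$\{1+o_P(1)\}\int\Lambda_x(G)\,d\pi(x)=1+o_P(1).$$
This ratio is nonnegative with mean one, so it converges to one in $L^1(P_0)$. The minimax risk therefore tends to one. $\square$
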